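# How far can ultra-sparsity be relaxed? Sharp limits for within-arm covariate adjustment without cross-fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Lancker, Díaz and Vansteelandt (2024) justify data-adaptive covariate adjustment without cross-fitting under the ultra-sparsity condition $s\log(p\vee n)=o(\sqrt n)$, and conjecture that this condition is not necessary. We determine how far any within-arm algorithm can relax it. We consider simple randomization, bounded covariates and outcomes, and algorithms that return a linear or logistic model for each arm from that arm's data. We ask for asymptotically exact Wald inference and for predictions asymptotically as good as the best bounded model with $s$ of the $p$ covariates. Both must hold uniformly over distributions, with no eigenvalue conditions.

When the best population model is itself bounded and $s$-sparse, the two goals can be met on every covariate space if and only if $s\log(p\vee n)=o(\sqrt n\log n)$. Ultra-sparsity can thus be relaxed by a factor $\log n$, and by no more. Without a sparsity assumption, the exact condition is $s\log(ep/s)=o(\sqrt n)$. When either threshold is exceeded by a diverging factor, every such algorithm that meets the prediction goal has worst-case Type I error tending to one. If model fitting may also use the baseline covariates of the other arm, then $s\log(ep/s)=o(n)$ suffices.

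## 1 Introduction

A trial protocol can pre-specify an algorithm for building the outcome model instead of the model itself. Van Lancker, Díaz and Vansteelandt (2024), henceforth VDV, study a simple version of this idea. Covariates are selected within each arm, a canonical generalized linear model is fitted to that arm, and its predictions are averaged over all participants. The usual influence-function standard error then remains valid under misspecification, without any splitting of the sample.

This simplicity rests on an assumption. With $n$ participants, $p$ candidate terms and $s$ non-zero limiting coefficients, VDV require

$$s\log(p\vee n)=o(\sqrt n).\tag{1}$$

They conjecture that (1) is not necessary. They also suggest that it can be sidestepped by limiting the number of predictors, and they ask how standard errors should account for the degrees of freedom spent on selection.

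Studying one algorithm at a time cannot show how much room there is. If the Lasso or stepwise regression fails, a more stable selector might succeed. An algorithm could even estimate its own overfitting bias and tilt its coefficients to cancel it. We therefore give a lower bound that holds for all algorithms fitting a linear or logistic model within each arm, together with procedures that attain it.

**Our Contributions.** We work with bounded data and simple randomization. We call an algorithm *accurate* if it asymptotically predicts as well as the best bounded model with $s$ covariates. Accuracy and validity of inference are both required uniformly over distributions (Section 2.3).

1. When the best population model is bounded and $s$-sparse, an accurate and valid within-arm algorithm exists for every covariate space if and only if $s\log(p\vee n)=o(\sqrt n\log n)$. In this sense the conjecture holds, with a margin of exactly $\log n$. The gain comes from selecting covariates on a subsample of random size.
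2. When no sparsity is assumed, so that $s$ is only the size of the benchmark model, the exact condition is $s\log(ep/s)=o(\sqrt n)$. For $p\ge n$ this is equivalent to (1).
3. The lower bounds allow arbitrary coefficients, whether sparse or dense, penalized or refitted. The failure is a shift in the point estimate. When the threshold is exceeded by a diverging factor, no bounded inflation of the standard error repairs it.
4. If the algorithm may check covariate balance between the arms, $s\log(ep/s)=o(n)$ suffices, still without cross-fitting.

**Organization of the Paper.** Section 2 reviews related work and defines the problem. Section 3 presents the lower bound and Section 4 the matching procedures. Section 5 treats algorithms that see the covariates of both arms, and Section 6 discusses the scope of the results. Proofs are in Appendix A.

## 2 Background

### 2.1 Relation to Prior Literature

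Bloniarz et al. (2016) proved asymptotic normality of Lasso adjustment when $s\log p=o(\sqrt n)$, and asked whether a weaker form of consistency would suffice. Wager et al. (2016) showed that consistency is enough in Gaussian linear models, where arm means are independent of the centered data. Lei and Ding (2021) identified the bias that limits least squares adjustment to about $\sqrt n$ covariates under misspecification. A recent review by Alene, Van Lancker and Vansteelandt (2026) again reports condition (1) for adjustment after general variable selection. Those authors know of no formal analysis of post-selection standardization when sparsity fails.

A second line of work changes the estimator, through explicit debiasing (Lei and Ding, 2021; Lu et al., 2023), decorrelation (Su et al., 2023), the jackknife (Zhao et al., 2026) or cross-fitting (Wager et al., 2016; Kakehi, 2026). Closest to our question, Chen, Syrgkanis and Austern (2022) keep the estimator and change the learner. They show that stable learners, such as bagging on subsamples of size $o(\sqrt n)$, need no sample splitting.

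The negative results in this literature, including those of McGrath and Mukherjee (2022), concern specified learners. We are not aware of an earlier lower bound on this bias that covers all accurate within-arm fits, nor of the threshold $\sqrt n\log n$.

Our lower bound is related to fingerprinting arguments in differential privacy (Bun, Ullman and Vadhan, 2014). In particular, Steinke and Ullman (2017) use Beta priors to show that accurate selection must correlate with the sample. We also use the principle that posterior calculations are unaffected by selection (Dawid, 1994). The additional task here is to force a signed shift in one given estimator, leaving the algorithm no way to offset it.

Our upper bounds combine information bounds on selection bias (Russo and Zou, 2016), Catoni's (2007) localization, and local Rademacher bounds (Bartlett, Bousquet and Mendelson, 2005). Exponential weighting over sparse models is standard (Rigollet and Tsybakov, 2011). Our averaging over sample sizes is a relative of cumulative-risk arguments (Yang and Barron, 1999).

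### 2.2 Notation and Estimand

The data are i.i.d. copies $O_i=(X_i,Z_i,Y_i)$, $i\le n$, of $O\sim P$. Treatment $Z$ is Bernoulli$(\pi)$ and independent of $X$, with $\pi\in(0,1)$ fixed and known. The outcome lies in $[0,1]$, and $X$ lies in a pre-specified compact set $\mathcal X_n\subseteq[-1,1]^p$. The integers $p$ and $s$ may depend on $n$, with $1\le s\le p\wedge n$.

The estimand is $\theta=\mu_1-\mu_0$, where $\mu_z=E(Y\mid Z=z)$. We write $n_z$ for the size of arm $z$, and set $\hat\pi=n_1/n$, $\pi_1=\pi$ and $\pi_0=1-\pi$. The difference in sample means is $\hat\theta_{\rm un}$. For a possibly random function $f$, $Pf$ is its integral with $f$ held fixed.

The working model is linear or logistic. Accordingly, let $b(t)=t^2/2$ or $b(t)=\log(1+e^t)$, and put $g=b'$ and $\ell(y,t)=b(t)-yt$. For $\gamma\in\mathbb R^{p+1}$, define

$$\eta_\gamma(x)=\gamma_0+\sum_{j=1}^p\gamma_jx_j,\qquad h_\gamma=g(\eta_\gamma),\qquad R_z(\gamma)=E\{\ell(Y,\eta_\gamma(X))\mid Z=z\}.$$

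Fix $B\ge2$. Let $\Gamma$ be the convex set of $\gamma$ with $\|\gamma\|_\infty\le B$ and $\sup_{\mathcal X_n}|\eta_\gamma|\le B$. Let $\Gamma(S)$ consist of the elements of $\Gamma$ whose slopes vanish outside $S\subseteq\{1,\dots,p\}$, and let $\Gamma_s=\bigcup_{|S|\le s}\Gamma(S)$.

Fix $v\in(0,3/16]$. We consider two classes of trials.

- $\mathcal P_n^{\rm all}$ contains every $P$ as above with $E\{\operatorname{Var}(Y\mid Z,X)\}\ge v$.
- $\mathcal P_n^{\rm sp}$ contains those $P\in\mathcal P_n^{\rm all}$ for which, in both arms, the minimum of $R_z$ over $\mathbb R^{p+1}$ is attained in $\Gamma_s$.

Both classes allow misspecification. We associate with them the complexities

$$L_n^{\rm all}=s\log(ep/s),\qquad L_n^{\rm sp}=\frac{s\log(p\vee n)}{\log n}.$$

Below, $(\mathcal P_n,L_n)$ denotes either pair.

### 2.3 Covariate-Adjusted Estimation Without Cross-Fitting

A *rule* maps the data and an independent random seed to vectors $\hat\gamma^{(1)},\hat\gamma^{(0)}\in\mathbb R^{p+1}$. It may depend on $n,s,\pi,B$ and $\mathcal X_n$, and its output need not be sparse or lie in $\Gamma$. A rule is *within-arm* if $\hat\gamma^{(z)}$ depends only on the seed, the assignments and the pairs $(X_i,Y_i)$ with $Z_i=z$. This includes Steps 1a and 1b of VDV with any selection method. It also includes arm-specific Lasso, ridge and Bayesian coefficient estimates, with or without an update of the intercept.

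With $\hat h_z=h_{\hat\gamma^{(z)}}$, set

$$\hat Y_{z,i}=\hat h_z(X_i)+\frac1{n_z}\sum_{j:Z_j=z}\{Y_j-\hat h_z(X_j)\},\qquad \hat\theta=\frac1n\sum_{i=1}^n(\hat Y_{1,i}-\hat Y_{0,i}).$$

This is the augmented inverse probability weighted estimator. Let $\hat\sigma^2$ be the sample variance of

$$\frac{Z_i}{\hat\pi}(Y_i-\hat Y_{1,i})+\hat Y_{1,i}-\frac{1-Z_i}{1-\hat\pi}(Y_i-\hat Y_{0,i})-\hat Y_{0,i},\tag{2}$$

and let $T=\sqrt n(\hat\theta-\theta)/\hat\sigma$. These quantities are defined arbitrarily if an arm is empty or $\hat\sigma=0$. After an ordinary maximum likelihood fit the mean residual is zero, and they reduce to the quantities in Theorem 3.1 of VDV.

A rule is **valid** over $\mathcal P_n$ if

$$\sup_{P\in\mathcal P_n}\sup_t|P(T\le t)-\Phi(t)|\to0.$$

It is **accurate** over $\mathcal P_n$ if, for every $\epsilon>0$ and $z=0,1$,

$$\sup_{P\in\mathcal P_n}P\Big\{R_z(\hat\gamma^{(z)})>\min_{\Gamma_s}R_z+\epsilon\Big\}\to0.$$

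Accuracy is a form of persistence (Greenshtein and Ritov, 2004), and no rate is required. Some such requirement is needed, since ignoring the covariates is always valid.

## 3 A Lower Bound for All Within-Arm Rules

**Theorem 3.1 (Unavoidable own-observation bias).** *For either working model and either pair $(\mathcal P_n,L_n)$, there are sets $\mathcal X_n\subseteq\{-1,0,1\}^p$ and a constant $c>0$, depending only on $\pi$, with the following property. Let $d_n\le L_n$ satisfy $d_n=o(n)$ and $\liminf d_n/\sqrt n>0$. For every within-arm rule that is accurate over $\mathcal P_n$, there are $P_n\in\mathcal P_n$ with a binary outcome and $\theta=0$ such that*

$$P_n\Big(\hat\theta-\hat\theta_{\rm un}\ge c\,\frac{d_n}n\Big)\to1.$$

*Under $P_n$, moreover, $\sqrt n\,\hat\theta_{\rm un}\to N(0,\sigma_0^2)$ in distribution and $\hat\sigma^2\to\sigma_0^2$ in probability, where $\sigma_0^2=1/\{4\pi(1-\pi)\}$. In particular, for every critical value $t$,*

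$$\liminf_n P_n(T>t)\ \ge\ \Phi\Big(\frac c{\sigma_0}\liminf_n\frac{d_n}{\sqrt n}-t\Big)\ >\ 1-\Phi(t).$$

A proof is given in Appendix A.2. For the sparse class with $p\ge sn^3$, both working models are correctly specified under $P_n$.

If $L_n/\sqrt n\to\infty$, the choice $d_n=L_n\wedge n^{3/4}$ shows that the Type I error tends to one. This remains so after multiplying $\hat\sigma$ by any factor that is bounded in probability. An example is the correction of Tsiatis et al. (2008) when $o(n)$ terms are fitted.

Keeping fewer than $\sqrt n$ predictors does not give model-free protection either. Take $p=n$ and $s=\lceil\sqrt{n/\log n}\,\rceil$, so that $L_n^{\rm all}\asymp\sqrt{n\log n}$. Every within-arm rule that reliably finds a nearly best bounded model of this size then has worst-case Type I error tending to one.

**Where the bias comes from.** Let $Q$ have a Dirichlet prior with total mass $\alpha$ and mean $H$. Let $Q_N$ be the empirical distribution of $N$ draws from $Q$. Conjugacy gives, for every function $f$ chosen from the data,

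$$E\{N(Q_N-Q)f\mid\text{data}\}=\alpha\,E\{(Q-H)f\mid\text{data}\}.$$

The left side measures own-observation bias. In our construction $Q$ is the covariate distribution of a high-risk subgroup, everyone else has $X=0$, and $H$ is symmetric about zero. For linear and logistic predictions, the right side is then essentially $\alpha$ times the predicted excess risk of the subgroup. A rule therefore cannot detect the excess risk without incurring the bias. The two thresholds correspond to how large $\alpha$ can be while $s$ covariates still predict the excess risk, or still form the best population model.

## 4 Attaining the Bound via Selection on a Pilot Sample

We keep the two-step structure of VDV. Write

$$\Lambda_{z,m}(\gamma)=\sum_{i\le m}1\{Z_i=z\}\,\ell(Y_i,\eta_\gamma(X_i))$$

for the loss in arm $z$ among the first $m$ participants, whom we call the pilot sample. Let $\mathcal N$ be the finite set of elements of $\Gamma_s$ whose coordinates are multiples of $n^{-2}$.

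**Step 1a: Model selection.** Use the version that corresponds to the class.

- *For $\mathcal P_n^{\rm all}$:* set $m=\lceil(L_n^{\rm all}\sqrt n)^{1/2}\rceil$, and let $\check\gamma^{(z)}$ minimize $\Lambda_{z,m}$ over $\Gamma_s$.
- *For $\mathcal P_n^{\rm sp}$:* draw one $m$ uniformly from the powers of two in $[n^{0.6},n^{0.9}]$. Then draw $\check\gamma^{(z)}\in\mathcal N$ with probability proportional to $\exp\{-\lambda\Lambda_{z,m}(\gamma)\}$. The constant $\lambda>0$ depends only on $\pi$ and $B$, and is fixed in Appendix A.3.

Select the set $\hat S_z$ of covariates with a non-zero coefficient in $\check\gamma^{(z)}$.

**Step 1b: Model fitting.** Fit the selected model to all participants in arm $z$ by maximum likelihood within $\Gamma$. That is, let $\hat\gamma^{(z)}$ minimize $\Lambda_{z,n}$ over $\Gamma(\hat S_z)$.

The pilot participants are reused in Step 1b, in $\hat\theta$ and in $\hat\sigma$.

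### 4.1 Inference and Theoretical Properties

**Theorem 4.1 (Validity up to the threshold).** *Consider either working model, either pair $(\mathcal P_n,L_n)$ and any sequence $\mathcal X_n$. If $L_n=o(\sqrt n)$, the corresponding within-arm rule above is accurate and valid over $\mathcal P_n$.*

A proof is given in Appendix A.3. Over $\mathcal P_n^{\rm all}$, the predictions are not required to converge to a limit. Applying Theorem 3.1 along a subsequence gives the converse.

**Corollary 4.2 (Sharp thresholds).** *An accurate and valid within-arm rule exists for every sequence of covariate spaces $\mathcal X_n$*

- *over $\mathcal P_n^{\rm sp}$ if and only if $s\log(p\vee n)=o(\sqrt n\log n)$;*
- *over $\mathcal P_n^{\rm all}$ if and only if $s\log(ep/s)=o(\sqrt n)$.*

**Why sparsity gains a factor $\log n$.** Locating the best sparse model requires information of order at most $s\log(p\vee n)$. Under sparsity, the bias from a pilot of size $m$ is controlled by the part of this information that is acquired between sample sizes $m/2$ and $m$. An unfavorable distribution can concentrate it at any one scale, but not at all of the order $\log n$ available scales. Choosing the scale at random divides the bound by their number.

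## 5 Going Further: Using the Covariates of Both Arms

The barrier disappears when model fitting can see the covariate imbalance. Set $m=\lceil(nL_n^{\rm all})^{1/2}\rceil$. Let $\hat\gamma^{(z)}$ minimize $\Lambda_{z,m}$ over those $\gamma\in\Gamma_s$ that satisfy

$$\Big|\sum_{i\le m}(Z_i-\pi)h_\gamma(X_i)\Big|\le(mn)^{1/4},\tag{3}$$

with $\hat\gamma^{(z)}=0$ if there is no such $\gamma$. There is no refitting, and the outcomes of the other arm are not used. The constraint resembles a rerandomization criterion (Morgan and Rubin, 2012), applied to models instead of assignments.

**Theorem 5.1 (Validity with a balance check).** *For either working model and any sequence $\mathcal X_n$, this rule is accurate and valid over $\mathcal P_n^{\rm all}$ whenever $s\log(ep/s)=o(n)$.*

A proof is given in Appendix A.4. Table 1 collects the results.

**Table 1.** Conditions under which an accurate and valid rule exists for every covariate space, without cross-fitting.

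| Data used to fit the model for arm $z$ | Sparse class $\mathcal P_n^{\rm sp}$ | General class $\mathcal P_n^{\rm all}$ |
|---|---|---|
| Arm $z$ only (necessary and sufficient) | $s\log(p\vee n)=o(\sqrt n\log n)$ | $s\log(ep/s)=o(\sqrt n)$ |
| Also the other arm's covariates (sufficient) | $s\log(ep/s)=o(n)$ | $s\log(ep/s)=o(n)$ |

## 6 Discussion

For uniform guarantees, ultra-sparsity is within a factor $\log n$ of the best condition available to within-arm linear or logistic adjustment. A protocol that must work well beyond (1) therefore needs more than a better selection algorithm. It could cross-fit, correct the estimator for bias, or share information between the arms.

The lower bound is a worst-case statement. The unfavorable distribution depends on the rule, and its high-risk subgroup shrinks at a speed dictated by the rule's accuracy. Favorable designs, such as Gaussian linear models, permit much more. We impose no restricted eigenvalue condition, and the construction for very large $p$ uses strongly correlated covariates, so the thresholds may differ under such a condition. The bound does not cover pooled fits, or predictions of other forms such as random forests.

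The procedures in Sections 4 and 5 show what is attainable. They search over subsets and use a known bound $B$, and we make no claim about their computational cost or small-sample performance. In particular, Theorem 4.1 does not say that the ordinary Lasso or stepwise regression reaches the thresholds. Whether a polynomial-time rule does so without conditions on the design is left open.

## Appendix A. Theoretical derivations

### A.1 Standard tools

Throughout, $C$ denotes a constant that depends only on $\pi$ and $B$ and may change between occurrences. We take $n$ large.

**(T1) Dirichlet distributions** (Ferguson, 1973; Blackwell and MacQueen, 1973). Let $Q$ be Dirichlet on a finite set, with parameters $\alpha_x\ge0$ of total $A>0$.

- The posterior after sampling from $Q$ adds the observed counts to the parameters.
- $A\,Qf$ has mean $\sum_x\alpha_xf(x)$ and variance at most $\sum_x\alpha_xf(x)^2$.
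- If $V\sim\text{Gamma}(A,1)$ is independent of $Q$, the $VQ(x)$ are independent $\text{Gamma}(\alpha_x,1)$ variables.
- A sample from $Q$ follows the Pólya urn. Independently for each $i$, with probability $A/(A+i-1)$ draw $i$ is a fresh draw from $(\alpha_x/A)_x$. Otherwise it repeats a uniformly chosen earlier draw.

**(T2) The Donsker–Varadhan inequality.** For probability measures $\nu'$ and $\nu$ and bounded $f$, we have $\nu'f\le{\rm KL}(\nu'\|\nu)+\log\nu(e^f)$.

**(T3) Empirical processes.** Let $F_u(O)=\varphi_O\{u(X)\}$, where each $\varphi_O$ is $K$-Lipschitz and vanishes at zero. Let $M=\sup_u|\sum_{i\le n}\{F_u(O_i)-PF_u\}|$, over a separable class of functions $u$. With independent random signs $\varepsilon_i$, symmetrization and contraction give

$$EM\le4K\,E\sup_u\Big|\sum_{i\le n}\varepsilon_iu(X_i)\Big|$$

(Ledoux and Talagrand, 1991). If $|F_u|\le K'$ and $PF_u^2\le\tau^2$, then with probability at least $1-e^{-t}$,

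$$M\le2EM+C_0(\tau\sqrt{nt}+K't),$$

where $C_0$ is universal (Bousquet, 2002).

### A.2 Theorem 3.1: The lower bound

#### A.2.1 The trials

We distinguish three cases, which may vary with $n$.

- **(a)** The class is $\mathcal P_n^{\rm all}$. Set $q=\lfloor p/s\rfloor$.
- **(b)** The class is $\mathcal P_n^{\rm sp}$ and $p<sn^3$. Set $q=1$.
- **(c)** The class is $\mathcal P_n^{\rm sp}$ and $p\ge sn^3$. Set $q=\lfloor p/s\rfloor\ge n^3$.

Arrange the first $sq$ coordinates in $s$ blocks of size $q$, and write them as $x_{kj}$ with $k\le s$ and $j\le q$. Let $\mathcal C_k$ be the set of vectors with entries $\pm1$ in block $k$ and zeros elsewhere. Put $\mathcal C=\bigcup_k\mathcal C_k$ and $\mathcal X_n=\mathcal C\cup\{0\}$. Let $G_k$ and $G$ be uniform on $\mathcal C_k$ and $\mathcal C$.

In cases (a) and (b), let $H=G$. In case (c), draw $J=(J_1,\dots,J_s)$ uniformly from $\{1,\dots,q\}^s$, and let $H$ have density $1+\sum_kx_{kJ_k}$ with respect to $G$. Thus $H$ is uniform on the points whose marked coordinate equals $+1$.

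Put $\alpha=d_n/8$ and $a=\alpha/s$. Given $H$, draw $Q$ from the Dirichlet distribution with parameters $\alpha H(x)$. For $w\in(0,1]$, to be chosen below, define $P=P_Q$ with binary $Y$ by

$$X\sim(1-w)\delta_0+wQ,\qquad E(Y\mid Z=0,X)=\tfrac12+\tfrac14\,1\{X\ne0\},\qquad E(Y\mid Z=1,X)=\tfrac12+\tfrac w4.$$

Then $\theta=0$. Define $\rho=\sum_k\max_j|Qx_{kj}|\in[0,1]$, and let $t_0=g^{-1}(1/2)$ and $t_1=g^{-1}(3/4)$.

**Lemma A.1.** *Almost surely $P_Q\in\mathcal P_n$. Moreover, $\rho\ge1/4$ with prior probability at least $1/15$.*

*Proof.* The conditional variance of $Y$ is at least $3/16$, which gives membership in case (a). In arm 1 an intercept-only model in $\Gamma$ is always correct. In case (c), the linear predictor $t_0+(t_1-t_0)\sum_kx_{kJ_k}$ is correct in arm 0.

In case (b), only $s$ covariates are non-zero. Fix the intercept $\gamma_0$. Block $k$ contributes to $R_0$ a non-negative combination of $\ell(3/4,\gamma_0\pm\gamma_k)$, which is minimized at some $|\gamma_k|\le|t_1-\gamma_0|$. After minimizing over the slopes, the contribution of $\mathcal C$ is convex in $\gamma_0$ and is smallest at $t_1$. The contribution of $X=0$ is convex and is smallest at $t_0$. Hence some global minimizer has $\gamma_0\in[t_0,t_1]$.

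In both (b) and (c), the minimizer found has coefficients bounded by $t_1\le2$, and its linear predictor on $\mathcal X_n$ lies in $[2t_0-t_1,t_1]\subset[-2,2]$. It therefore belongs to $\Gamma_s$.

We turn to $\rho$, which equals one in case (c). In the other cases put $r=1+\lfloor\log_2q\rfloor$. Then $a\le r$. Indeed, in case (a) we have $p/s<2^r$, so $L_n\le2sr$. In case (b) we have $p<n^4$, so $L_n\le4s$.

By the Gamma representation, $Q_k=Q(\cdot\mid\mathcal C_k)$ is Dirichlet with parameters $aG_k(x)$ and is independent of $Q(\mathcal C_k)$. So $E\rho=E\max_j|Q_1x_{1j}|$.

Take $r$ draws from $Q_1$. By the urn representation they are copies of at most $r$ independent uniform sign vectors. With probability at least $1-(1-2^{1-r})^q\ge1-e^{-1}$, some coordinate $j$ therefore has the same value in all of them. For that coordinate, the posterior mean of $Q_1x_{1j}$ has absolute value $r/(r+a)\ge1/2$. Thus $E\rho\ge(1-e^{-1})/2>0.3$. Since $\rho\le1$, the claim follows. ∎

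#### A.2.2 What accuracy implies

Fix an accurate within-arm rule. We can choose $w=w_n\to0$ so slowly that

$$\sup_{P\in\mathcal P_n}P\Big\{R_z(\hat\gamma^{(z)})>\min_{\Gamma_s}R_z+w^2\Big\}\to0,\qquad z=0,1.\tag{4}$$

Until the last step of the proof, probability statements refer to the joint law of $(H,Q)$, the data and the seed. Put $f_z=\hat h_z-1/2$.

**Lemma A.2.** *We have $Pf_z^2=o_p(1)$ and $f_z(0)=o_p(1)$ for both arms, $Qf_0^2=O_p(1)$ and $Qf_1^2=o_p(1)$. Moreover, the probability that $\rho\ge1/4$ and $Qf_0<1/600$ tends to zero.*

*Proof.* The excess risk of a prediction over the true regression is at least half their squared $L_2(P)$ distance. This is an identity for the linear model, and follows from Pinsker's inequality for the logistic model. The constant prediction $1/2$ has excess risk $O(w)$ in arm 0 and $O(w^2)$ in arm 1. By (4), $Pf_0^2=O_p(w)$ and $Pf_1^2=O_p(w^2)$. The first claims follow from $Pf^2=(1-w)f(0)^2+wQf^2$.

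Choose one coordinate and one sign per block so that $\zeta(x)=\sum_k\pm x_{kj(k)}$ has $Q\zeta=\rho$. The linear predictor $t_0+\rho\zeta/4$ belongs to $\Gamma_s$, and $\zeta^2=1$ on $\mathcal C$. Since $b''\le1$,

$$\ell(3/4,t_0+t)\le\ell(3/4,t_0)-t/4+t^2/2.$$

In arm 0, this predictor thus improves on the risk of the constant $1/2$ by at least $w\rho^2/32$.

On the other hand, $f\mapsto\ell\{3/4,g^{-1}(1/2+f)\}$ is convex with slope $-\omega$ at zero. Here $\omega=1/4$ for the linear model and $\omega=1$ for the logistic model. At $X=0$ the prediction $1/2$ is optimal. So $\hat h_0$ improves on the constant by at most $\omega wQf_0$. By (4), $\omega Qf_0\ge\rho^2/32-w$ with probability tending to one, which gives the last claim. ∎

#### A.2.3 The own-observation bias

Let $\mathbb P_z$ be the empirical distribution in arm $z$.

**Lemma A.3.** *For $z=0,1$,*

$$n_z(\mathbb P_z-\mathbb P_{1-z})f_z=\alpha\{Qf_z+o_p(1)\},\qquad\sum_{i\le n}f_z(X_i)^2=o_p(n).$$

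*Proof.* Write $f=f_z$. Linear predictions may be unbounded, so let $\tilde f$ be $f$ truncated to $[-\sqrt n,\sqrt n]$. Let $\mathcal F$ be generated by the seed, the assignments and the data of arm $z$. Because the rule is within-arm, $f$ is $\mathcal F$-measurable.

For $x\in\mathcal C$, let $N_x$ count the participants of arm $z$ with $X_i=x$, and let $N=\sum_xN_x$. Neither $P(X=0)$ nor the law of $Y$ given $(Z,X)$ involves $Q$. Given $(\mathcal F,H)$, therefore, $Q$ is Dirichlet with parameters $\alpha_x=\alpha H(x)+N_x$. Their total is $A=\alpha+N=o_p(n)$.

*Step 1: truncation is harmless.* Take $V$ as in (T1), conditionally on $(\mathcal F,H)$. Then

$$E\big\{e^{-VQf^2/n}\mid\mathcal F,H\big\}=\exp\Big[-\sum_x\alpha_x\log\{1+f(x)^2/n\}\Big].$$

Since $V=o_p(n)$ and $Qf^2=O_p(1)$, the left side tends to one in probability. As $\log(1+t)\ge(t\wedge1)/2$ for $t\ge0$, we obtain

$$\sum_x\alpha_x\tilde f(x)^2=o_p(n).\tag{5}$$

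Every point of $\mathcal C$ observed in arm $z$ has $\alpha_x\ge1$, and $f(0)=o_p(1)$. So, with probability tending to one, no value in arm $z$ is truncated. It also follows that $\sum_{i:Z_i=z}f(X_i)^2=o_p(n)$.

Given $(\mathcal F,Q)$, the covariates of the other arm are i.i.d. from $P$, and $Pf^2=o_p(1)$. Markov's inequality gives $\sum_{i:Z_i\ne z}f(X_i)^2=o_p(n)$. This proves the second claim, and shows that with probability tending to one nothing is truncated in the other arm either. Chebyshev's inequality gives $(\mathbb P_{1-z}-P)\tilde f=o_p(n^{-1/2})$.

*Step 2: the posterior identity.* By (T1) and (5), $A\,Q\tilde f=\sum_x\alpha_x\tilde f(x)+o_p(\sqrt n)$. Rearranging,

$$\sum_xN_x\tilde f(x)-NQ\tilde f=\alpha(Q-H)\tilde f+o_p(\sqrt n).$$

The quantity $n_z(\mathbb P_z-P)\tilde f$ equals the left side plus

$$(N-wn_z)\{Q\tilde f-\tilde f(0)\}=O_p(\sqrt{wn})=o_p(\sqrt n).$$

Also $|Q\tilde f-Qf|\le Qf^2/\sqrt n$ and $\sqrt n=O(\alpha)$. It remains to show that $H\tilde f=o_p(1)$.

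*Step 3: symmetry.* For every $x$,

$$|f(x)+f(-x)|\le2|f(0)|.$$

In the linear model this holds with equality. In the logistic model it follows from

$$g(u+t)+g(u-t)-1=\frac{\sinh u}{\cosh u+\cosh t},$$

whose absolute value is largest at $t=0$. Truncation is odd and 1-Lipschitz, so $|\tilde f(x)+\tilde f(-x)|\le2|f(0)|$ as well. Since $G$ is symmetric, $|G\tilde f|\le|f(0)|=o_p(1)$. This settles cases (a) and (b).

*Step 4: the marked coordinates stay hidden.* In case (c),

$$(H-G)\tilde f=\frac1s\sum_kG_k(\tilde fx_{kJ_k}).$$

Let $\mathcal V_k$ be the set of $j$ such that $x_{kj}=1$ at every point of $\mathcal C_k$ observed in arm $z$. The urn probability of the sample is the same for all $J\in\prod_k\mathcal V_k$, and is zero for other $J$. So $J_k$ is uniform on $\mathcal V_k$ given $\mathcal F$.

The coordinates $x_{kj}$ are orthonormal under $G_k$, so Bessel's inequality gives $\sum_j\{G_k(\tilde fx_{kj})\}^2\le n$. By Jensen's inequality and the symmetry between blocks,

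$$E\big[\{(H-G)\tilde f\}^2\big]\le n\,E(1/|\mathcal V_1|).$$

Let $K$ be the number of fresh urn draws that fall in $\mathcal C_1$. Given $K$ and $J$, the count $|\mathcal V_1|-1$ is Binomial$(q-1,2^{-K})$. Hence $E(1/|\mathcal V_1|)\le E(2^K)/q$. Draw $i$ is fresh and falls in $\mathcal C_1$ with probability $a/(\alpha+i-1)\le a/i$, independently over $i$. Therefore

$$E(2^K)\le\prod_{i\le n}(1+a/i)\le(en)^a\le n^{2a}.$$

Finally, $p\vee n\le2nq\le q^2$, so $a\le L_n^{\rm sp}/(8s)\le\log q/(4\log n)$. Thus $n^{2a}\le\sqrt q$, and the second moment above is at most $n/\sqrt q\le n^{-1/2}$. ∎

#### A.2.4 Conclusion

The definition of $\hat\theta$ and Lemmas A.2 and A.3 give

$$\hat\theta-\hat\theta_{\rm un}=\frac{n_1}n(\mathbb P_0-\mathbb P_1)f_0-\frac{n_0}n(\mathbb P_1-\mathbb P_0)f_1=\frac\alpha n\Big\{\frac\pi{1-\pi}Qf_0+o_p(1)\Big\}.$$

Since $\mu_z\to1/2$, Lemma A.3 also gives $n^{-1}\sum_i(\hat Y_{z,i}-1/2)^2=o_p(1)$. In empirical $L_2$ norm, the values (2) are therefore within $o_p(1)$ of

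$$\Big(\frac{Z_i}\pi-\frac{1-Z_i}{1-\pi}\Big)\Big(Y_i-\frac12\Big).$$

Under every $P_Q$ these are bounded, with mean zero and variance $\sigma_0^2$. So $|\hat\sigma^2-\sigma_0^2|\le\epsilon_n$ with probability tending to one, for some $\epsilon_n\to0$.

Put $c=10^{-4}\pi/(1-\pi)$. Let $\mathcal B_n$ be the event that $\hat\theta-\hat\theta_{\rm un}<cd_n/n$ or $|\hat\sigma^2-\sigma_0^2|>\epsilon_n$. We have shown that $\mathcal B_n\cap\{\rho\ge1/4\}$ has probability tending to zero. By Lemma A.1, the average of $P_Q(\mathcal B_n)$ over the prior conditioned on $\rho\ge1/4$ also tends to zero. Hence there are non-random $Q_n$ such that $P_n=P_{Q_n}\in\mathcal P_n$ and $P_n(\mathcal B_n)\to0$.

The limit of $\sqrt n\,\hat\theta_{\rm un}$ follows from the central limit theorem. The bound on the rejection probability follows from Slutsky's theorem. ∎

### A.3 Theorem 4.1: The matching procedures

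It suffices to argue along an arbitrary sequence of distributions in $\mathcal P_n$.

#### A.3.1 A criterion for validity

**Lemma A.4.** *Let $m$ be determined by the seed and bounded by a non-random $o(n)$ sequence. Let $h_0^\circ$ and $h_1^\circ$ be bounded by $B$ and determined by $P$, the seed and $O_1,\dots,O_m$. Suppose that, for $z=0,1$,*

1. $\sum_{i\le m}(Z_i-\pi)h_z^\circ(X_i)=o_p(\sqrt n)$;
2. $\sum_{i\le n}(Z_i-\pi)(\hat h_z-h_z^\circ)(X_i)=o_p(\sqrt n)$;
3. $\sum_{i\le n}(\hat h_z-h_z^\circ)^2(X_i)=o_p(n)$.

*Then $T\to N(0,1)$ in distribution.*

*Proof.* Put $k_z=h_z^\circ+\mu_z-Ph_z^\circ$ and

$$\phi(O)=\frac{ZY}\pi-\frac{(1-Z)Y}{1-\pi}-(Z-\pi)\Big\{\frac{k_1(X)}\pi+\frac{k_0(X)}{1-\pi}\Big\}.$$

Given the seed and the pilot, the $\phi(O_i)$ with $i>m$ are i.i.d. and bounded by $C$. They have mean $\theta$ and variance $\sigma^2\ge v$.

The estimator of $\mu_1$ equals $(n\hat\pi)^{-1}\sum_i\{Z_iY_i-(Z_i-\hat\pi)\hat h_1(X_i)\}$, which is unchanged by adding a constant to $\hat h_1$. By conditions 2 and 3 and $\hat\pi-\pi=O_p(n^{-1/2})$, it equals

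$$\frac1n\sum_i\Big[\frac{Z_i}{\hat\pi}\{Y_i-k_1(X_i)\}+k_1(X_i)\Big]+o_p(n^{-1/2}).$$

Here $n^{-1}\sum_iZ_i\{Y_i-k_1(X_i)\}=o_p(1)$, because the terms with $i>m$ are conditionally centered. We may therefore replace $\hat\pi$ by $\pi$. Treating arm 0 likewise gives

$$\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_{i\le n}\{\phi(O_i)-\theta\}+o_p(1).$$

By condition 1, the terms with $i\le m$ sum to $O_p(\sqrt m)+o_p(\sqrt n)=o_p(\sqrt n)$. The conditional Berry–Esseen theorem now gives $\sqrt n(\hat\theta-\theta)/\sigma\to N(0,1)$.

For the variance, note that

$$\hat Y_{z,i}-k_z(X_i)=(\hat h_z-h_z^\circ)(X_i)-\mathbb P_z(\hat h_z-h_z^\circ)+\mathbb P_z(Y-k_z).$$

This is $o_p(1)$ in empirical $L_2$ norm, and so is the difference between (2) and $\phi(O_i)$. The conditional law of large numbers gives $\hat\sigma^2-\sigma^2=o_p(1)$. ∎

#### A.3.2 The refitting step

Fix an arm $z$, and suppress it in $\hat\gamma$, $\check\gamma$ and $\hat S$. For each $S$, let $\gamma_S$ minimize $R_z$ over $\Gamma(S)$. Put $\kappa=\frac12(\pi_0\wedge\pi_1)\min_{|t|\le B}b''(t)$. If $\gamma'$ minimizes $R_z$ over a convex subset of $\Gamma$ that contains $\gamma$, then Taylor's theorem and first-order optimality give

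$$\pi_z\{R_z(\gamma)-R_z(\gamma')\}\ge\kappa P(\eta_\gamma-\eta_{\gamma'})^2.\tag{6}$$

**Lemma A.5.** *Let $\hat S$ be any random set of at most $s$ covariates, and let $I$ be its mutual information with $(O_1,\dots,O_n)$. Let $\hat\gamma$ be given by Step 1b, and put $h^\circ=h_{\gamma_{\hat S}}$. Then each of*

$$n\{R_z(\hat\gamma)-R_z(\gamma_{\hat S})\},\qquad\Big|\sum_{i\le n}(Z_i-\pi)(h_{\hat\gamma}-h^\circ)(X_i)\Big|,\qquad\sum_{i\le n}(h_{\hat\gamma}-h^\circ)^2(X_i)$$

*has expectation at most $C(s+I)$.*

*Proof.* Fix $S$, put $\eta=\eta_{\gamma_S}$, and let $u$ range over $\{\eta_\gamma-\eta:\gamma\in\Gamma(S)\}$. Let $F_u$ be any of the three functions

$$1\{Z=z\}\{\ell(Y,\eta+u)-\ell(Y,\eta)\},\qquad(Z-\pi)\{g(\eta+u)-g(\eta)\},\qquad u^2.$$

On the relevant range $|u|\le2B$, each is $C$-Lipschitz in $u$ and vanishes at zero.

The functions $u$ lie in a space of dimension at most $s+1$. Expanding in an $L_2(P)$-orthonormal basis gives $E\sup_{Pu^2\le r}|\sum_i\varepsilon_iu(X_i)|\le\sqrt{nr(s+1)}$. By (T3), with probability at least $1-e^{-t}$,

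$$\sup_{Pu^2\le r}\Big|\sum_i\{F_u(O_i)-PF_u\}\Big|\le C\big\{\sqrt{nr(s+t)}+t\big\}\le\frac{\kappa nr}8+C_1(s+t).$$

For $y\ge0$, apply this with $t_j=2^j(s+y)$ and $r_j=16C_1t_j/(\kappa n)$, for $j=0,1,\dots$. The right side is then at most $\kappa nr_j/4$. For a given $u$, the smallest $r_j\ge Pu^2$ is either $r_0$ or less than $2Pu^2$. Define

$$W_S=\max_F\sup_u\Big[\Big|\sum_i\{F_u(O_i)-PF_u\}\Big|-\frac{\kappa n}2Pu^2\Big]\ge0.$$

A union bound over $j$ and the three choices of $F$ gives $P\{W_S>4C_1(s+y)\}\le2e^{-y}$. Hence $E\exp\{W_S/(8C_1)\}\le3e^{s/2}$.

Now apply (T2) to the joint law of $\hat S$ and the data, with the product of the marginals as reference. This yields $EW_{\hat S}\le C(s+I)$.

Let $\hat u=\eta_{\hat\gamma}-\eta_{\gamma_{\hat S}}$. For the first choice of $F$, Step 1b gives $\sum_iF_{\hat u}(O_i)\le0$. By (6),

$$\kappa nP\hat u^2\le nPF_{\hat u}\le W_{\hat S}+\frac{\kappa n}2P\hat u^2.$$

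Both $\kappa nP\hat u^2$ and $nPF_{\hat u}$ are thus at most $2W_{\hat S}$, which bounds the first quantity. The second choice of $F$ has $PF_u=0$, so the second quantity is at most $2W_{\hat S}$. Since $g$ is 1-Lipschitz, the third choice bounds the last quantity by $CW_{\hat S}$. ∎

We have $R_z(\gamma_{\hat S})\le R_z(\check\gamma)$ and $s\le L_n=o(\sqrt n)$. By Lemmas A.4 and A.5, Theorem 4.1 follows once we show that

$$I=o(\sqrt n),\qquad\sum_{i\le m}(Z_i-\pi)h_{\gamma_{\hat S}}(X_i)=o_p(\sqrt n),\qquad R_z(\check\gamma)\le\min_{\Gamma_s}R_z+o_p(1).\tag{7}$$

#### A.3.3 Selection without sparsity

There are at most $(ep/s)^s$ possible sets $\hat S$, so $I\le L_n^{\rm all}=o(\sqrt n)$. The second part of (7) holds because $m=o(\sqrt n)$.

For the third part, fix the pilot covariates. The vectors $(\eta_\gamma(X_i))_{i\le m}$ with $\gamma\in\Gamma_s$ have norm at most $B\sqrt m$. They lie in a union of at most $(ep/s)^s$ subspaces of dimension at most $s+1$. The unit sphere of each subspace has a $1/2$-net with at most $5^{s+1}$ points. The sub-Gaussian maximal inequality and (T3) therefore give

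$$E\sup_{\gamma\in\Gamma_s}\Big|\frac{\Lambda_{z,m}(\gamma)-\Lambda_{z,m}(0)}m-\pi_z\{R_z(\gamma)-R_z(0)\}\Big|\le C\sqrt{\frac{L_n^{\rm all}}m}.\tag{8}$$

The right side tends to zero, which proves the third part of (7).

#### A.3.4 Selection under sparsity

Let $\gamma^*\in\Gamma_s$ be a global minimizer of $R_z$, and put $\mathcal E(\gamma)=\pi_z\{R_z(\gamma)-R_z(\gamma^*)\}\ge0$. Round the coordinates of $(1-2/n)\gamma^*$ toward zero to multiples of $n^{-2}$. Rounding changes the linear predictor by at most $(s+1)/n^2\le2/n$, so the result lies in $\mathcal N$. Also $|\mathcal N|\le p^s(2Bn^2+1)^{s+1}$. Consequently,

$$\min_{\mathcal N}\mathcal E\le C/n,\qquad\log|\mathcal N|\le Cs\log(p\vee n).\tag{9}$$

For $\gamma\in\mathcal N$, let $S(\gamma)$ be its set of non-zero slopes, and define

$$D_i(\gamma)=1\{Z_i=z\}\{\ell(Y_i,\eta_\gamma(X_i))-\ell(Y_i,\eta_{\gamma^*}(X_i))\},\qquad\Delta_i(\gamma)=(Z_i-\pi)(h_{\gamma_{S(\gamma)}}-h_{\gamma^*})(X_i).$$

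Their means are $\mathcal E(\gamma)$ and zero. By (6) and $\mathcal E(\gamma_{S(\gamma)})\le\mathcal E(\gamma)$, there is a constant $C_2$, depending only on $\pi$ and $B$, such that

$$|D_i|+|\Delta_i|\le C_2,\qquad E\{(|D_i|+|\Delta_i|)^2\}\le C_2\,\mathcal E(\gamma).$$

Take $\lambda=1/(4C_2)$. Since $e^t\le1+t+t^2$ for $|t|\le1$,

$$E\exp\{2\lambda(-D_i\pm\Delta_i)\}\le\exp\{-\lambda\mathcal E(\gamma)\}.\tag{10}$$

*A fixed pilot size.* Condition on $m$ and put $\beta=\lambda m$. Define the non-negative, non-decreasing function

$$\Psi(t)=-\log\Big\{\frac1{|\mathcal N|}\sum_{\gamma\in\mathcal N}e^{-t\mathcal E(\gamma)}\Big\},\qquad t\ge0.$$

Let $\hat\Psi$ be the same expression with $t\mathcal E(\gamma)$ replaced by $\lambda\sum_{i\le m}D_i(\gamma)$. Convexity of log-sum-exp gives $E\hat\Psi\le\Psi(\beta)$.

Given the data, $\check\gamma$ has law $\hat\nu\propto\exp(-\lambda\sum_{i\le m}D_i)$. Compare it with the non-random law $\nu\propto\exp(-\beta\mathcal E/2)$ on $\mathcal N$, and put $K_m=E\,{\rm KL}(\hat\nu\|\nu)$. With $\xi=\beta\mathcal E/2-\lambda\sum_{i\le m}D_i$, we have $\log(\hat\nu/\nu)=\xi+\hat\Psi-\Psi(\beta/2)$. Hence

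$$K_m\le E\xi(\check\gamma)+\Psi(\beta)-\Psi(\beta/2).$$

By (10), $E\exp\{2\xi(\gamma)+2\lambda|\sum_{i\le m}\Delta_i(\gamma)|\}\le2$ for each fixed $\gamma$. So (T2) and Jensen's inequality give

$$2E\xi(\check\gamma)+2\lambda E\Big|\sum_{i\le m}\Delta_i(\check\gamma)\Big|\le K_m+\log2.$$

Eliminating $E\xi(\check\gamma)$ from the last two displays yields

$$K_m+2\lambda E\Big|\sum_{i\le m}\Delta_i(\check\gamma)\Big|\le2\{\Psi(\lambda m)-\Psi(\lambda m/2)\}+\log2.\tag{11}$$

*Averaging over the pilot size.* Over consecutive powers of two, the differences in (11) telescope. By (9), their sum is at most $\Psi(\lambda n)\le Cs\log(p\vee n)$. There are at least $0.3\log_2n-1$ values of $m$. The average of the left side of (11) over $m$ is therefore at most $CL_n^{\rm sp}=o(\sqrt n)$.

Given $m$, the mutual information between $\check\gamma$ and the data is at most $K_m$, because $\nu$ does not depend on the data. Since $m$ is independent of the data, $I$ is at most the average of $K_m$. This proves the first part of (7). The second part follows from

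$$\sum_{i\le m}(Z_i-\pi)h_{\gamma_{\hat S}}(X_i)=\sum_{i\le m}\Delta_i(\check\gamma)+\sum_{i\le m}(Z_i-\pi)h_{\gamma^*}(X_i)=o_p(\sqrt n)+O_p(n^{0.45}).$$

Finally, $\log\nu(e^{\beta\mathcal E/2})=\Psi(\beta/2)$. For every $m$, (T2) and (11) thus give

$$\frac\beta2E\mathcal E(\check\gamma)\le K_m+\Psi(\beta/2)\le Cs\log(p\vee n)=o(\sqrt n\log n).$$

Since $\beta\ge\lambda n^{0.6}$, the third part of (7) follows. ∎

### A.4 Theorem 5.1: Using the covariates of both arms

Here $m=o(n)$ and $L_n^{\rm all}/m\to0$. By Chebyshev's inequality, a fixed minimizer of $R_z$ over $\Gamma_s$ satisfies (3) with probability at least $1-B^2\sqrt{m/n}$, which tends to one. On that event it is among the candidates, so (8) gives accuracy.

For validity, apply Lemma A.4 with $h_z^\circ=\hat h_z$, which depends only on the pilot. Conditions 2 and 3 hold trivially. Condition 1 follows from (3), because $(mn)^{1/4}=o(\sqrt n)$. ∎
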